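\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lrho}{\underline{\rho}}
\newcommand{\urho}{\overline{\rho}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Adaptive Tracking of FIR Systems with Adversarially Tampered Binary Outputs: Critical Budgets and Regret Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
This paper considers adaptive tracking for an unknown minimum-phase FIR system whose output is reduced to one bit by a fixed-threshold sensor and then altered by an adversary. Earlier tracking results assume independent flips with constant probabilities, which are known or learned from inserted test bits. Here no bits are inserted, and the attacker may follow any causal strategy. It knows the plant, reads the true bits, learns each input after $\tau$ steps, and flips at most a fraction $\rho$ of the bits. The noise is i.i.d.\ with a known regular density, and the parameter lies in a known compact set with positive leading coefficient. For every nonzero periodic reference and every interior parameter, we determine the local minimax growth exponent of the tracking regret over controllers that do not know the horizon. The result covers every $\rho>0$ except two explicit critical budgets $\rho_\tau\le\rho^*$. If $\tau\ge1$, the exponent is $1/2$ below $\rho_\tau$, is $2/3$ between $\rho_\tau$ and $\rho^*$, and is $1$ above $\rho^*$. If $\tau=0$, it is always $1$. The budget $\rho^*$ is the cost of replacing the whole sensor stream by a fixed sequence, so no cheaper attack with $\tau\ge1$ can prevent asymptotically optimal tracking. One controller with bounded inputs, which knows neither $\tau$ nor $\rho$, attains all three exponents. Its upper bounds extend to every bounded reference and need no persistent excitation.
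\end{abstract}

\section{Introduction}

Cyber--physical systems often close their feedback loops through cheap sensors and open networks. In the extreme case the sensor reports only whether the output is below a fixed threshold, and this bit may be changed on its way to the controller. When the plant is unknown, the altered bits also corrupt the model that the controller learns. A designer therefore needs to know how much tampering the loop can tolerate, and at what cost in performance.

Identification from binary observations has been studied systematically since \cite{wang2003}. For finite impulse response (FIR) systems without attacks, \cite{zhang2022} obtained logarithmic regret and asymptotically optimal tracking without persistent excitation (PE). Tampering was brought into the identification problem in \cite{guo2021}. Guo, Pei, Xue, Zhao and Zhang \cite{source} then treated recursive estimation and adaptive tracking when ones and zeros are flipped independently with constant probabilities $p$ and $q$, where $p+q\ne1$. They learn $(p,q)$ from known bits inserted into the data stream, and give a logarithmic regret bound for bounded regressors. Private and distributed versions appear in \cite{wang2026,guo2026}, again with constant flipping probabilities.

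A deliberate attacker need not behave in this way. It can forward any test bit that it recognizes, save its flips for the most informative moments, and imitate a different plant. Time-varying attacks are left as future work in both \cite{source} and \cite{guo2026}. Adversarial models have been analyzed for identification from real-valued outputs \cite{kim2025} and for stochastic bandits \cite{lykouris2018,bogunovic2021}. Those bandit bounds grow at least linearly with the total corruption, so they do not give sublinear regret when a fixed fraction of the data is altered.

The starting point of this paper is an architectural remark in \cite{source}: the link from the controller to the actuator is usually better protected than the link from the sensor. We measure that protection by the number $\tau$ of steps for which an input stays unknown to the attacker. We then ask for the best possible regret as a function of $\tau$ and of the fraction $\rho$ of flipped bits.

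Several ingredients of the answer are borrowed. Private random excitation is the basis of watermarking \cite{mo2009,satchidanandan2017}, where it serves to detect attacks on a known plant. Training at secret random times is used for arbitrarily varying channels in \cite{eswaran2010}. The shape of the response curve is used to identify constant misclassification rates in \cite{hausman1998}. Occasional probing and diminishing dither are classical in adaptive control \cite{lai1987,chen1991}, and estimation by pairwise tests goes back to Le Cam and Birg\'e \cite{birge1983}. Our $n^{1/2}$ lower bound follows the pattern of \cite{broder2012,simchowitz2020}, in which the optimal action is uninformative. The exponents $1/2$, $2/3$ and $1$ also occur in the classification of finite partial monitoring games \cite{bartok2014}, whose feedback is not controlled by a budgeted attacker.

All results below concern minimum-phase FIR plants in a known compact set with positive leading coefficient, and i.i.d.\ noise with a known regular density. The contributions are the following.

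\begin{itemize}
\item The tolerable tampering rate is found. For a nonzero periodic reference and any $\tau\ge1$, asymptotically optimal tracking is possible if $\rho<\rho^*$ and impossible if $\rho>\rho^*$. Here $\rho^*$ is the average probability of the less likely bit under perfect tracking. For $\tau=0$, no positive rate is tolerable.

\item For the same references, the local minimax regret exponent is determined at interior parameters, for controllers that do not know the horizon. It jumps from $1/2$ to $2/3$ at a second explicit budget $\rho_\tau$. This budget is the least cost of erasing all observations of one relevant direction of the parameter, among the directions that act only on inputs the attacker has already seen. The $2/3$ regime disappears once $\tau$ reaches the order of the plant. The two critical values themselves are not covered.

\item A single controller attains these exponents, up to a power of $\log n$, without knowing $\tau$ or $\rho$. It uses bounded inputs, and needs no inserted bits, no key at the sensor and no PE condition. Its upper bounds are proved for every bounded reference. The construction shows what is achievable and is not meant to be computationally efficient.
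\end{itemize}

Section 2 formulates the problem and shows when tracking is impossible. Section 3 presents the controller and its regret bounds. Section 4 gives the matching lower bounds and the main theorem. Section 5 works out two examples, and Section 6 concludes. The longer proofs are in the appendices.

\textbf{Notation:} We write $[k]=\{1,\dots,k\}$, $I[\cdot]$ for an indicator, $\|\cdot\|$ for the Euclidean norm, and $\iota_1,\dots,\iota_d$ for the standard basis of $\R^d$. For $v\in\R^d$, let $v(z)=v_1+v_2z+\dots+v_dz^{d-1}$, where $z$ acts on sequences as the backward shift. The letter $K$ denotes positive constants that may change from line to line. They never depend on the time, the epoch or the attack strategy.

\section{Model Formulation and Trackability}

\subsection{Model Description Under Adaptive Tampering}

Consider the system
\begin{equation}\label{sys}
y_{k+1}=\varphi_k^T\theta+w_{k+1},\qquad s^0_{k+1}=I[y_{k+1}\le C],\qquad k\ge1,
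\end{equation}
where $\varphi_k=(u_k,\dots,u_{k-d+1})^T$, $u_k=0$ for $k\le0$, and the threshold $C$ is known. The controller receives a bit $s_{k+1}$ in place of $s^0_{k+1}$. It chooses $u_k$ as a measurable function of $s_2,\dots,s_k$ and a private random seed. The attacker has its own seed. The two seeds and the noise are independent.

\begin{definition}\label{def:attack}
An attack with delay $\tau\in\{0,1,\dots\}$ sets $s_{k+1}=G_k(s^0_{k+1})$, where the map $G_k:\{0,1\}\to\{0,1\}$ is a measurable function of the attacker's seed and of
\[
\{s_i^0,\,w_i:\ i\le k\},\qquad \{u_i:\ i\le k-\tau\}.
\]
The strategy may depend on $\theta$ and on the control law. Let
\[
N_n=\sum_{k=1}^n I[s_{k+1}\ne s^0_{k+1}].
\]
For $\rho>0$ and $B\ge0$, the class $\cA(\tau,\rho,B)$ consists of the attacks with delay $\tau$ for which $N_n\le\rho n+B$ for all $n$.
\end{definition}

Choosing the map $G_k$ is the same as reading the current true bit and then deciding what to send. We call $g_k=G_k(1)-G_k(0)\in\{-1,0,1\}$ the \emph{gain} of the attack.

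\medskip\noindent
\textbf{Control Objective.} For a reference $\{y_k^*\}$, the aim is to keep the regret
\begin{equation}\label{regret}
R_n=\sum_{k=1}^n e_k^2,\qquad e_k=\varphi_k^T\theta-y^*_{k+1},
\end{equation}
small. If the noise has mean zero and variance $\sigma^2$, then $\sum_{k\le n}e_kw_{k+1}=O(1)+o(R_n)$ a.s. Hence the average tracking error $n^{-1}\sum_{k\le n}(y_{k+1}-y^*_{k+1})^2$ tends to its optimal value $\sigma^2$ exactly when $R_n=o(n)$.

The following assumptions are in force throughout.

\medskip\noindent
\textbf{Assumption A1.} The parameter lies in a known compact set $\Theta\subset\R^d$. For every $\alpha\in\Theta$, $\alpha_1>0$ and $\alpha(z)\ne0$ for $|z|\le1$.

\noindent
\textbf{Assumption A2.} The $w_k$ are i.i.d.\ with known distribution function $F$ and density $f$. The density is positive and Lipschitz, and $xf(x)\to0$ as $|x|\to\infty$. Write $\bar f=\sup f$.

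\noindent
\textbf{Assumption A3.} The reference $\{y_k^*\}_{k\in\mathbb Z}$ is known, deterministic and bounded.

\begin{remark}
Assumption A1 makes the input that tracks the reference exactly a bounded sequence. Assumption A2 covers Gaussian, logistic, Laplace and Student noise. For the negative results we also need the reference to have \emph{positive power}, meaning that $\limsup_n n^{-1}\sum_{k\le n}(y_k^*)^2>0$. Otherwise $u\equiv0$ already gives $R_n=o(n)$.
\end{remark}

\subsection{Trackability Analysis}

Under perfect tracking, the more likely value of the bit is $s^*_{k+1}=I[F(C-y^*_{k+1})\ge1/2]$. The other value has probability
\[
m_k=\min\{F(C-y^*_{k+1}),\,1-F(C-y^*_{k+1})\}.
\]
Say that the attacker \emph{erases} step $k$ if it sends $s^*_{k+1}$ whatever the true bit is. Given the past and $\varphi_k$, an erasure requires a flip with probability at most $m_k+\bar f|e_k|$. Define
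\[
\lrho=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n m_k,\qquad
\urho=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n m_k .
\]
When the two agree, as they do for periodic references, their common value is denoted by $\rho^*$.

\begin{theorem}[Impossibility]\label{thm:imp}
Let the reference have positive power, and let $\theta\in\Theta$. Suppose that $\rho>\urho$, or that $\tau=0$ and $\rho>0$. Then, for all small $\lambda>0$, no controller achieves $R_n=o(n)$ a.s.\ for both plants $\theta$ and $(1+\lambda)\theta$ under all attacks in $\cA(\tau,\rho,0)$.
\end{theorem}

\begin{proof}
Suppose that some controller does, and put $\theta'=(1+\lambda)\theta$. Call an input sequence \emph{good} if it has regret $o(n)$ for $\theta$. Its error for $\theta'$ is $(1+\lambda)e_k+\lambda y^*_{k+1}$, so its regret for $\theta'$ is not $o(n)$. It suffices to make the inputs good with positive probability when the plant is $\theta'$.

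Let $\rho>\urho$. For the plant $\theta$, let the attacker erase whenever its budget permits. The inputs are good a.s. By the martingale strong law, the steps with $s^0_{k+1}\ne s^*_{k+1}$ have upper density at most $\urho$. The budget therefore binds only finitely often, and the received sequence eventually agrees with $s^*$. There are countably many such sequences. So there is one of them, $\bar s$, to which the controller responds with good inputs for a set of seeds of positive probability.

For the plant $\theta'$, let the attacker send $\bar s$ whenever its budget permits. Fix one of these seeds and apply the corresponding good inputs in open loop. The true bits are independent, and each agrees with $\bar s$ with positive probability. The upper average of the probabilities of disagreement is at most $\urho+K\lambda<\rho$. Choose $k_0$ so that, with probability at least $1/2$, there are at most $\rho n$ disagreements in $(k_0,n]$ for every $n$. Independently, there is no disagreement up to $k_0$ with positive probability. On the intersection of these events the closed loop receives $\bar s$, so its inputs are good.

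Now let $\tau=0$. For the plant $\theta'$, let the attacker be idle up to time $k_0$. Afterwards it uses one-sided random flips to change the conditional probability of a one from $F(C-\varphi_k^T\theta')$ to $F(C-\varphi_k^T\theta)$. By A2, the probability of a flip is at most
\[
\sup_x|F(C-(1+\lambda)x)-F(C-x)|\le K\lambda<\rho/2 .
\]
The law of the controller's seed and the received bits is then equivalent to their law for the unattacked plant $\theta$. Hence the inputs are good a.s. For large $k_0$, Azuma's inequality shows that the budget is never exceeded, with probability at least $1/2$. Suppressing all flips that would exceed it gives the required attack.
\end{proof}

\section{Adaptive Tracking Algorithm}

This section shows that, when $\lrho=\urho$, Theorem~\ref{thm:imp} describes all obstructions to optimal tracking, except possibly at $\rho=\rho^*$.

\subsection{Motivation and Algorithm}

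By A1 and compactness, the impulse responses of $\alpha(z)^{-1}$ decay geometrically, uniformly over $\Theta$. Let $u_k^\alpha=\alpha(z)^{-1}y^*_{k+1}$ be the ideal input for the plant $\alpha$, and let $\varphi_k^\alpha$ be its regressor. Only the part of a parameter error measured by the seminorm
\[
\|v\|_*=\sup_k|v(z)y_k^*|\le K\|v\|
\]
affects tracking. More precisely, for $\alpha,\beta\in\Theta$,
\begin{gather}
K^{-1}\|v\|_*\le\sup_k|v^T\varphi_k^\alpha|\le K\|v\|_*,\label{semi1}\\
\sup_k|v^T(\varphi_k^\alpha-\varphi_k^\beta)|\le K\|v\|_*\|\alpha-\beta\|_* .\label{semi2}
\end{gather}
The first line follows from $v^T\varphi_k^\alpha=\alpha(z)^{-1}v(z)y^*_{k+1}$. The identity
\[
u_k^\alpha-u_k^\beta=\alpha(z)^{-1}\beta(z)^{-1}(\beta-\alpha)(z)y^*_{k+1}
\]
gives \eqref{semi2} with $\|v\|$ in place of $\|v\|_*$. By \eqref{semi1}, we may then replace $v$ by its component orthogonal to the null space of $\|\cdot\|_*$, for which $\|v\|\le K\|v\|_*$.

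\medskip\noindent
\textbf{Main idea.} An attacker who does not know $u_k$ can change the curve $u_k\mapsto F(C-\varphi_k^T\theta)$ only by an affine map with slope $g_k$. Four input levels suffice to recognize the curve up to such a map, unless $g_k=0$. To keep a wrong parameter plausible, the attacker must therefore cancel its average gain over all steps at which a probe \emph{could} have exposed that parameter. This costs about as much as erasing those steps, although very few of them are actually probed.

Put $M=\sup_{\alpha,k}\|\varphi_k^\alpha\|+\sqrt d+1$. For $U>1$, let $\cX=\{-U,0,1,U\}$, and define
\[
P_\alpha(\psi)=\big(F(C-\alpha^T\psi-\alpha_1x)\big)_{x\in\cX}\in\R^4,\qquad
\Delta(v,\psi)=|v_1|+|v^T\psi| .
\]

\begin{lemma}\label{lem:probe}
There are $U>1$ and $c_0>0$ such that, for all $\alpha,\beta\in\Theta$ and $\|\psi\|\le M$, the distance from $P_\beta(\psi)$ to the span of $\mathbf 1=(1,1,1,1)^T$ and $P_\alpha(\psi)$ is at least $c_0\Delta(\alpha-\beta,\psi)$.
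\end{lemma}

\begin{proof}
The pairs $(a,c)=(\alpha_1,C-\alpha^T\psi)$ lie in a compact rectangle on which $a>0$. Let $f_0>0$ be the minimum of $f$ over a compact interval containing all values of $c$ and $c-a$. Since $xf(x)\to0$, we can choose $U$ so that both partial derivatives of $F(c\pm aU)$ are at most $f_0/6$ in absolute value on the rectangle.

Write $\Delta=\Delta(\alpha-\beta,\psi)$. Suppose that the distance is $\epsilon$. Then there is an affine function $\ell$ such that $|P_\beta(x)-P_\alpha(x)-\ell(P_\alpha(x))|\le\epsilon$ at each coordinate $x\in\cX$. At $x=\pm U$ this gives $|\ell(P_\alpha(x))|\le\epsilon+f_0\Delta/6$. The same bound holds at $x=0,1$, because $P_\alpha(0)$ and $P_\alpha(1)$ lie between $P_\alpha(U)$ and $P_\alpha(-U)$. By the mean value theorem,
\[
f_0\Delta/3\le\max_{x=0,1}|P_\beta(x)-P_\alpha(x)|\le2\epsilon+f_0\Delta/6 .
\]
Thus $c_0=f_0/12$ works.
\end{proof}

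Fix this $U$. When $\Delta(\alpha-\beta,\psi)>0$, let $P^\perp$ be the component of $P_\beta(\psi)$ orthogonal to the span in Lemma~\ref{lem:probe}, and put $h=h[\alpha,\beta,\psi]=P^\perp/\|P^\perp\|^2$. Then
\begin{equation}\label{hprop}
h^T\mathbf 1=h^TP_\alpha(\psi)=0,\qquad h^TP_\beta(\psi)=1,\qquad \|h\|\le\frac1{c_0\Delta(\alpha-\beta,\psi)} .
\end{equation}
Suppose that $\varphi_k=\psi+X\iota_1$, where $X$ is uniform on $\cX$ and independent of $G_k$. Averaging over $X$ and $w_{k+1}$ gives
\begin{equation}\label{identity}
\E[4h(X)s_{k+1}\mid G_k]=h^T\big(G_k(0)\mathbf 1+g_kP_\theta(\psi)\big)=g_k\,h^TP_\theta(\psi).
\end{equation}
This equals $0$ if $\theta=\alpha$ and $g_k$ if $\theta=\beta$, whatever the attack.

\medskip\noindent
\textbf{Epochs.} Let $n_j=j!$. Epoch $j$ consists of the steps $n_{j-1}<k\le n_j$, and its interior is $I_j=\{n_{j-1}+d,\dots,n_j\}$. Each epoch is much longer than the whole past, so flips saved in earlier epochs are of little use. An epoch is either \emph{sparse} or \emph{dense}. With $n=n_j$, its resolution $\delta$, dither amplitude $b$ and probing rate $r$ are
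\begin{equation}\label{modes}
(\delta,b)=\begin{cases}(n^{-1/4},\,0),&\text{sparse},\\ (n^{-1/3},\,n^{-1/6}),&\text{dense},\end{cases}
\qquad r=\frac{j^4}{n\delta^2}.
\end{equation}
Choose $j_0\ge3$ so that $dj^4n_j^{-1/3}\le1$ for all $j\ge j_0$.

\medskip\noindent
\textbf{Inputs.} In epoch $j$ the controller uses a nominal parameter $\vartheta=\vartheta_j$. It draws independent variables $\chi_k$ uniform on $[-1,1]$, $X_k$ uniform on $\cX$, and labels $L_k\in\{0,\dots,d-1,\emptyset\}$. For $k\in I_j$, each numerical label has probability $r$. Labels outside $I_j$ are read as $\emptyset$. The input is
\begin{equation}\label{input}
u_k=u_k^{\vartheta}+b\chi_k+X_kI[L_k\ne\emptyset]+\frac1j\sum_{l=1}^{d-1}I[L_{k+l}=l].
\end{equation}
A step with $L_k\ne\emptyset$ is a \emph{probe}. A probe with label $l\ge1$ is preceded, $l$ steps earlier, by a small \emph{mark} of size $1/j$. The mark exposes $\theta_{l+1}$, and the attacker is unlikely to notice it in time if $l<\tau$.

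A probe at $k$ is \emph{isolated} if $L_i=\emptyset$ for $0<|i-k|<d$. In that case $\varphi_k=\psi_k^{L_k}+X_k\iota_1$, where
\[
\psi_k^0=\varphi_k^\vartheta+b(\chi_k,\dots,\chi_{k-d+1})^T,\qquad
\psi_k^l=\psi_k^0+\iota_{l+1}/j\quad(1\le l<d).
\]

\medskip\noindent
\textbf{Tests.} For $v\in\R^d$, let $l_k(v)$ be the least $l$ with $\Delta(v,\psi_k^l)\ge\delta$, or $\infty$ if there is none. For a guess $t\in[d]$ of the delay, put
\[
J_t(v)=\{k\in I_j:\ l_k(v)<t\}.
\]
Let $\Theta_j\subset\Theta$ be a $1/n$-net of $\Theta$ with at most $Kn^d$ points. For $\alpha,\beta\in\Theta_j$ and $t\in[d]$, define
\begin{equation}\label{stat}
Z(\alpha,\beta,t)=\frac1{rn}\sum_k 4m_k\,h_k(X_k)\,s_{k+1},\qquad h_k=h[\alpha,\beta,\psi_k^{L_k}].
\end{equation}
The sum runs over the isolated probes $k\in J_t(\alpha-\beta)$ with $L_k=l_k(\alpha-\beta)$.

Erasures can be cheap while $\vartheta$ is poor, so the controller must also try different nominal parameters. Fix a dense sequence $a_0,a_1,\dots$ in $\Theta$. Put $\xi_{2i}=\xi_{2i+1}=a_{\nu(i)}$, where $2^{\nu(i)}$ is the largest power of two dividing $i$. The resulting \emph{Probing Controller for Tampered Binary observations under Adaptive Attacks (PC-TB-AA)} is given in Algorithm~\ref{alg}.

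\begin{algorithm}[htb]
\caption{PC-TB-AA}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\Theta$, $F$, $C$, $\{y_k^*\}$. Set $u_k=0$ before epoch $j_0$ and $S_{j_0-2}=S_{j_0-1}=\Theta$. Epoch $j_0$ is sparse.
\FOR{$j=j_0,j_0+1,\dots$}
\STATE \textbf{Step 1: Nominal parameter.} Let $\vartheta_j$ be a point of $S_{j-1}\cap S_{j-2}$ nearest to $\xi_j$. If the intersection is empty, let $\vartheta_j=\xi_j$.
\STATE \textbf{Step 2: Control.} Apply \eqref{input} with the values in \eqref{modes}.
\STATE \textbf{Step 3: Testing.} A point $\alpha\in\Theta_j$ \emph{survives} if $Z(\alpha,\beta,t)\le2/j$ for all $\beta\in\Theta_j$ and $t\in[d]$. Let $S_j$ be the set of points of $\Theta$ at distance at most $1/n_j$ from a survivor.
\STATE \textbf{Step 4: Mode selection.} Epoch $j+1$ is dense if epoch $j$ was sparse and $\diam_*S_j>j^2n_j^{-1/4}$. Otherwise it is sparse. Here $\diam_*$ is the diameter in $\|\cdot\|_*$.
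\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Properties}

Let $V_\tau=\{v\in\R^d:\ v_i=0\text{ for }i\le\tau\}$. For $v\in V_\tau$, the attacker knows $v^T\varphi_k$ when it chooses $G_k$. The least cost of erasing such a direction is
\begin{equation}\label{rhotau}
\rho_\tau(\theta)=\lim_{\kappa\downarrow0}\ \liminf_{n\to\infty}\ \inf_{v\in V_\tau,\ \|v\|_*=1}\ \frac1n\sum_{k=1}^n m_kI\big[|v^T\varphi_k^\theta|\ge\kappa\big].
\end{equation}
If no such $v$ exists, in particular if $\tau\ge d$, set $\rho_\tau(\theta)=\lrho$. In all cases $\rho_\tau(\theta)\le\lrho$.

For a reference of period $T$, \eqref{rhotau} becomes
\begin{equation}\label{rhoper}
\rho_\tau(\theta)=\min_{v\in V_\tau,\ \|v\|_*=1}\ \frac1T\sum_{k=1}^T m_kI\big[v^T\varphi_k^\theta\ne0\big].
\end{equation}
Indeed, the vectors $(v^T\varphi_k^\theta)_{k\in[T]}$ in question form a compact set. Near each of them its nonzero entries stay bounded away from zero, so a finite cover gives one $\kappa$ that serves for all $v$.

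For $\cN\subset\Theta$, let $\mathcal R_n(\cN)$ be the supremum of $\E R_n$ over $\theta\in\cN$ and over attacks in $\cA(\tau,\rho,B)$.

\begin{theorem}[Regret Bounds]\label{thm:upper}
Under Assumptions A1--A3, the inputs of Algorithm~\ref{alg} are bounded by a deterministic constant. For every $\tau\ge1$ and $B\ge0$, the following hold.
\begin{itemize}
\item[(a)] If $\rho<\lrho$, then $\mathcal R_n(\Theta)=O(n^{2/3}\log^6n)$.
\item[(b)] If $\theta_0\in\Theta$ and $\rho<\rho_\tau(\theta_0)$, then $\mathcal R_n(\cN)=O(n^{1/2}\log^6n)$ for some neighborhood $\cN$ of $\theta_0$ in $\Theta$.
\end{itemize}
Moreover, for every $\theta\in\Theta$ and every attack with delay $\tau\ge1$,
\begin{align*}
R_n&=O(n^{2/3}\log^6n)\quad\text{a.s.\ on }\{\textstyle\limsup_n N_n/n<\lrho\},\\
R_n&=O(n^{1/2}\log^6n)\quad\text{a.s.\ on }\{\textstyle\limsup_n N_n/n<\rho_\tau(\theta)\}.
\end{align*}
\end{theorem}

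\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
The reference may be constant, and the algorithm need not identify $\theta$. It only drives $\|\vartheta_j-\theta\|_*$ to zero. The constants supplied by the proof are very large, and they deteriorate as $\rho$ approaches the relevant critical budget.
\end{remark}

\section{Optimality of the Regret Bounds}

In this section the controller is arbitrary. It may use unbounded inputs and may know $\theta_0$, $\tau$, $\rho$ and $B$. As usual in adaptive control, it is one law that runs forever. No claim is made about controllers tuned to a given horizon.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $\theta_0$ be an interior point of $\Theta$, let $\cN\subset\Theta$ be a neighborhood of $\theta_0$, and let $B\ge0$.
\begin{itemize}
\item[(a)] If the reference has positive power, then for every $\tau$ and $\rho>0$, no controller has $\mathcal R_n(\cN)=O(n^{\gamma'})$ with $\gamma'<1/2$.
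\item[(b)] If the reference is periodic and $\rho_\tau(\theta_0)<\rho<\rho^*$, then no controller has $\mathcal R_n(\cN)=O(n^{\gamma'})$ with $\gamma'<2/3$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
The exponent $2/3$ has a simple explanation. Above $\rho_\tau$, the attacker can erase every step at which the reference excites some direction $v$. It can also erase any occasional extra excitation of $v$, because it sees that excitation in time. The controller must then dither at a fixed fraction of all steps, with some amplitude $b$, and must also probe at some rate $r$. The information about $v$ is of order $nrb^2$. The regret is therefore of order $nb^2+nr+1/(rb^2)$, which is at least $n^{2/3}$.
\end{remark}

Define the \emph{regret exponent} $\gamma^*$ as the infimum of all $\gamma$ such that $\mathcal R_n(\cN)=O(n^\gamma)$ for some controller and some neighborhood $\cN$ of $\theta_0$. The main result of the paper now follows.

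\begin{theorem}[Regret Exponent]\label{thm:main}
Let Assumptions A1--A3 hold. Let the reference be periodic and not identically zero, let $\theta_0$ be an interior point of $\Theta$, and let $\rho>0$ and $B\ge0$. Then
\[
\gamma^*=\begin{cases}
1/2,&\tau\ge1\text{ and }\rho<\rho_\tau(\theta_0),\\
2/3,&\tau\ge1\text{ and }\rho_\tau(\theta_0)<\rho<\rho^*,\\
1,&\tau=0\text{ or }\rho>\rho^*.
\end{cases}
\]
In each case Algorithm~\ref{alg} has $\mathcal R_n(\cN)=O(n^{\gamma^*}\log^6n)$ on a neighborhood $\cN$ of $\theta_0$.
\end{theorem}

\begin{proof}
The first two cases combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. In the third, bounded inputs give $R_n=O(n)$. Conversely, suppose that $\E R_n=O(n^\gamma)$ with $\gamma<1$. Markov's inequality at the times $2^i$, the Borel--Cantelli lemma and the monotonicity of $R_n$ give $R_n=o(n)$ a.s. By Theorem~\ref{thm:imp}, this cannot hold for all plants in $\cN$ and all admissible attacks.
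\end{proof}

\begin{remark}
Theorems~\ref{thm:imp} and~\ref{thm:lower} remain true if known test bits are inserted, as in \cite{source}, at positions known to the attacker. The attacker forwards those bits unchanged, and they carry no information. Secret insertion positions require a key shared with the sensor, which is outside the present model.
\end{remark}

\begin{remark}
The $2/3$ regime is not exceptional. Suppose that $d\ge\tau+2$ and that the periodic reference is not of the form $c$ or $c(-1)^k$. Then the sequences $\{u^\theta_{k-\tau}\}$ and $\{u^\theta_{k-\tau-1}\}$ are linearly independent. Some combination of them vanishes at a prescribed phase without vanishing identically. By \eqref{rhoper}, $\rho_\tau(\theta)<\rho^*$ for every $\theta\in\Theta$.
\end{remark}

\section{Examples}

\noindent\textbf{Example 1.} The tracking example of \cite{source} has $\theta=(3,-1)^T$, $C=1$, standard Gaussian noise with distribution function $\Phi$, and $y_k^*=4\sin(2\pi k/18000)$. Here
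\[
\rho^*=\frac1{18000}\sum_{k=1}^{18000}\Phi\big(-|1-y_k^*|\big)\approx0.07 .
\]
The simulations in \cite{source} track this reference under random flips with $(p,q)=(0.8,0.9)$. By Theorem~\ref{thm:imp}, no controller can guarantee optimal tracking near this plant against a deliberate attacker who flips $8\%$ of the bits. By Theorem~\ref{thm:upper}, every attack with $\tau\ge1$ that flips $6\%$ of them can be overcome.

\medskip\noindent\textbf{Example 2.} Let $\theta_0=(1,0,0)^T$ be interior to $\Theta$, let $C=0$, and let the noise be standard Gaussian. Let the reference be a $\pm1$ square wave of even period $T\ge4$. Then $\rho^*=\Phi(-1)\approx0.159$.

For $v\in V_1$, we have $v^T\varphi_k^{\theta_0}=v_2y_k^*+v_3y_{k-1}^*$. This equals $\pm(v_2-v_3)$ at two phases and $\pm(v_2+v_3)$ at the others, so $\rho_1(\theta_0)=2\rho^*/T$. For nonzero $v\in V_2$ it never vanishes, so $\rho_2(\theta_0)=\rho^*$. Hence, for every $\rho\in(2\rho^*/T,\rho^*)$, the regret exponent is $1$, $2/3$ or $1/2$ according as $\tau=0$, $\tau=1$ or $\tau\ge2$.

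\section{Concluding remarks}

For minimum-phase FIR systems with known noise law and a nonzero periodic reference, this paper has determined how much adaptive tampering a binary feedback loop can tolerate. It has also determined the regret exponent away from two critical budgets. One step of input secrecy is enough to reach the largest tolerable rate. Secrecy for as many steps as the plant has coefficients gives the exponent $1/2$ at every smaller positive rate.

The behavior at the critical budgets and the exact logarithmic factors remain open. So does the exponent for nonperiodic references when $\rho_\tau\le\rho\le\urho$. It would also be useful to have a recursive algorithm with the same guarantees and moderate constants.

\begin{thebibliography}{99}

\bibitem{wang2003} L.~Y. Wang, J.-F. Zhang, and G.~G. Yin, ``System identification using binary sensors,'' \emph{IEEE Trans. Autom. Control}, vol.~48, no.~11, 2003.

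\bibitem{zhang2022} L.~Zhang, Y.~Zhao, and L.~Guo, ``Identification and adaptation with binary-valued observations under non-persistent excitation condition,'' \emph{Automatica}, vol.~138, 2022.

\bibitem{guo2021} J.~Guo, X.~Wang, W.~Xue, and Y.~Zhao, ``System identification with binary-valued observations under data tampering attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~8, 2021.

\bibitem{source} J.~Guo, L.~Pei, W.~Xue, Y.~Zhao, and J.-F. Zhang, ``Recursive binary identification under data tampering and non-persistent excitation with application to emission control,'' arXiv:2511.08629, 2025.

\bibitem{wang2026} J.~Wang, J.~Ke, J.~Guo, and Y.~Zhao, ``Recursive binary identification with differential privacy and data tampering attacks,'' arXiv:2601.07608, 2026.

\bibitem{guo2026} J.~Guo and J.-F. Zhang, ``Distributed recursive binary identification under tampering and non-persistent excitation,'' arXiv:2606.28913, 2026.

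\bibitem{kim2025} J.~Kim and J.~Lavaei, ``System identification from partial observations under adversarial attacks,'' arXiv:2504.00244, 2025.

\bibitem{lykouris2018} T.~Lykouris, V.~Mirrokni, and R.~Paes Leme, ``Stochastic bandits robust to adversarial corruptions,'' in \emph{Proc. STOC}, 2018.

\bibitem{bogunovic2021} I.~Bogunovic, A.~Losalka, A.~Krause, and J.~Scarlett, ``Stochastic linear bandits robust to adversarial attacks,'' in \emph{Proc. AISTATS}, 2021.

\bibitem{mo2009} Y.~Mo and B.~Sinopoli, ``Secure control against replay attacks,'' in \emph{Proc. Allerton Conf.}, 2009.

\bibitem{satchidanandan2017} B.~Satchidanandan and P.~R. Kumar, ``Dynamic watermarking: Active defense of networked cyber-physical systems,'' \emph{Proc. IEEE}, vol.~105, no.~2, 2017.

\bibitem{eswaran2010} K.~Eswaran, A.~D. Sarwate, A.~Sahai, and M.~Gastpar, ``Zero-rate feedback can achieve the empirical capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, 2010.

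\bibitem{hausman1998} J.~A. Hausman, J.~Abrevaya, and F.~M. Scott-Morton, ``Misclassification of the dependent variable in a discrete-response setting,'' \emph{J. Econometrics}, vol.~87, no.~2, 1998.

\bibitem{lai1987} T.~L. Lai and C.~Z. Wei, ``Asymptotically efficient self-tuning regulators,'' \emph{SIAM J. Control Optim.}, vol.~25, no.~2, 1987.

\bibitem{chen1991} H.-F. Chen and L.~Guo, \emph{Identification and Stochastic Adaptive Control}. Birkh\"auser, 1991.

\bibitem{birge1983} L.~Birg\'e, ``Approximation dans les espaces m\'etriques et th\'eorie de l'estimation,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~65, 1983.

\bibitem{broder2012} J.~Broder and P.~Rusmevichientong, ``Dynamic pricing under a general parametric choice model,'' \emph{Oper. Res.}, vol.~60, no.~4, 2012.

\bibitem{simchowitz2020} M.~Simchowitz and D.~J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. ICML}, 2020.

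\bibitem{bartok2014} G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari, ``Partial monitoring: Classification, regret bounds, and algorithms,'' \emph{Math. Oper. Res.}, vol.~39, no.~4, 2014.

\bibitem{freedman1975} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, no.~1, 1975.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

An attack with delay greater than $d$ also has delay $d$, so we assume $1\le\tau\le d$. Within epoch $j$ we write $n=n_j$, and $\theta^\circ$ denotes a point of $\Theta_j$ nearest to $\theta$. By \eqref{modes},
\begin{equation}\label{sizes}
rn\ge\sqrt n,\qquad rn\delta^2=j^4,\qquad r+b\le K/j,\qquad n\delta\ge n^{2/3}.
\end{equation}

We use Freedman's inequality \cite{freedman1975} in the following form. Suppose that a martingale starts at zero, has increments bounded by $c$, and has total conditional variance at most $V$. Then its absolute value exceeds $x$ with probability at most $2\exp\{-x^2/(2V+2cx)\}$.

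Now let $\{Y_k\}$ be at most $n$ variables adapted to a filtration $\{\cH_k\}$. Suppose that $|Y_k|\le1$ and $\E[Y_k^2\mid\cH_{k-D}]\le K\mu$, where $1\le D\le2d$ and $\mu\in\{r,1\}$. Applying the inequality to each residue class of $k$ modulo $D$ gives
\begin{equation}\label{conc}
\Pr\Big\{\Big|\sum_k\big(Y_k-\E[Y_k\mid\cH_{k-D}]\big)\Big|>\frac{\mu n}j\Big\}\le 2De^{-\mu n/(Kj^2)}\le Ke^{-j^2}.
\end{equation}

The first lemma assumes nothing about the budget. It says that a wrong parameter survives only if the attacker pays for all steps in $J_\tau$.

\begin{lemma}\label{lem:key}
For every $\theta\in\Theta$ and every attack with delay $\tau$, there are events $\cE_j$ with $\Pr(\cE_j^c)\le Ke^{-j^2/K}$ on which the following hold for $j\ge K$. The constants are uniform in $\theta$.
\begin{itemize}
\item[(i)] Epoch $j$ has at most $2drn$ probes, and $\theta\in S_j$.
\item[(ii)] For every survivor $\alpha$, with $v=\alpha-\theta^\circ$,
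\begin{equation}\label{key}
\frac1n\sum_{k\in J_\tau(v)}m_k\le\frac{N_n}n+K\|\vartheta_j-\theta\|_*+\frac Kj .
\end{equation}
\item[(iii)] If the epoch is dense, $\alpha\in\Theta_j$, and $v=\alpha-\theta^\circ$ has $\|v\|\ge j\delta/b$, then $|I_j\setminus J_1(v)|\le Kn/j$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the attacker's seed and on all earlier epochs. This fixes $\vartheta_j$ and the mode. The inputs of the epoch then depend only on the fresh variables $(\chi,X,L)$, and not on the noise or the received bits. We prove five families of estimates, each member of which fails with probability at most $Ke^{-j^2/K}$. There are at most $Kn^{2d}=e^{O(j\log j)}$ of them, so their intersection $\cE_j$ has the stated probability.

\emph{Step 1: Counting probes.} Let $\cH_k$ be generated by all $\chi_i$ and $X_i$ of the epoch, by the $L_i$ with $i\le k+d$, and by the $w_i$ with $i\le k$. Given $\cH_{k-2d}$, a step $k\in I_j$ is a probe with probability $dr$, and is a non-isolated probe with probability at most $Kr^2$. By \eqref{sizes} and \eqref{conc}, we may require that there are at most $2drn$ probes, of which at most $Krn/j$ are not isolated.

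\emph{Step 2: Fluctuation of the tests.} Condition also on all $\chi_i$ and $L_i$. This fixes the index set in \eqref{stat} and the vectors $h_k$. Since $\tau\ge1$, the map $G_k$ is determined by the $X_i$ with $i<k$ and the $w_i$ with $i\le k$. So \eqref{identity} gives the conditional mean of each summand. By \eqref{hprop}, the summands are bounded by $K/\delta$. If there are at most $2drn$ probes, Azuma's inequality gives
\begin{equation}\label{st2}
\Big|Z(\alpha,\beta,t)-\frac1{rn}\sum_k m_kg_k\,h_k^TP_\theta(\psi_k^{L_k})\Big|\le\frac1j,
\end{equation}
except with probability $2\exp\{-rn\delta^2/(Kj^2)\}=2e^{-j^2/K}$.

\emph{Step 3: The attacker cannot anticipate the probes.} Fix $v=\alpha-\beta$ with $\alpha,\beta\in\Theta_j$. The set $J_\tau(v)$ and the numbers $l_k(v)$ depend only on the $\chi_i$. For $k\in J_\tau(v)$, put $l=l_k(v)$ and
\[
Y_k=m_kg_k\big(I[L_k=l]-r\big).
\]
Put $Y_k=0$ for all other $k$. Then $Y_k$ is $\cH_k$-measurable and $\E[Y_k^2\mid\cH_{k-2d}]\le r$.

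Let $g_k^{(l)}$ and $g_k^{(\emptyset)}$ be the values of $g_k$ when $L_k$ is overwritten by $l$ and by $\emptyset$, with all other random variables unchanged. Averaging $Y_k$ over $L_k$ alone gives
\[
rm_k\big(g_k^{(l)}-g_k^{(\emptyset)}\big)+O(r^2).
\]
If $l=0$, the two runs have the same inputs before time $k$, so the two gains agree. If $1\le l<\tau$, their inputs before time $k$ differ only in $u_{k-l}$, by $1/j$. This input is not an argument of $G_k$. The gains can therefore differ only if one of the true bits $s^0_{k-l+1},\dots,s^0_k$ differs. For this, one of $w_{k-l+1},\dots,w_k$ must fall in an interval of length at most $\|\theta\|/j$ determined by the inputs. These noises are independent of $\cH_{k-2d}$ and the labels, so the conditional probability is at most $K/j$.

It follows that $|\E[Y_k\mid\cH_{k-2d}]|\le Kr/j$. By \eqref{conc}, we may require
\begin{equation}\label{st3}
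\Big|\frac1{rn}\sum_{k\in J_\tau(v)}m_kg_kI[L_k=l_k(v)]-\frac1n\sum_{k\in J_\tau(v)}m_kg_k\Big|\le\frac Kj .
\end{equation}

\emph{Step 4: The cost of a small gain.} Put $\pi_k=F(C-\varphi_k^T\theta)$. Given everything before $w_{k+1}$, the probability of a flip is $0$ if $g_k=1$, is $\pi_k$ or $1-\pi_k$ if $g_k=0$, and is $1$ if $g_k=-1$. In all cases it is at least
\[
(1-g_k)\min\{\pi_k,1-\pi_k\}\ge(1-g_k)m_k-2\bar f|e_k| .
\]
By \eqref{conc} with $D=\mu=1$, we may require
\[
\sum_{k\in I_j}m_k(1-g_k)\le N_n+2\bar f\sum_{k\in I_j}|e_k|+\frac nj .
\]
For $k\in I_j$,
\begin{equation}\label{esplit}
e_k=(\theta-\vartheta_j)^T\varphi_k^{\vartheta_j}+\theta^T(\varphi_k-\varphi_k^{\vartheta_j}).
\end{equation}
Each probe and its mark affect at most $2d$ regressors. So \eqref{semi1}, \eqref{sizes} and Step 1 yield
\begin{equation}\label{st4}
\frac1n\sum_{k\in I_j}m_k(1-g_k)\le\frac{N_n}n+K\|\vartheta_j-\theta\|_*+\frac Kj .
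\end{equation}

\emph{Step 5: Dense epochs.} For $v\ne0$, the variable $v^T\psi_k^0$ has a density bounded by $\sqrt d/(2b\|v\|)$. If $\|v\|\ge j\delta/b$, it follows that $\Pr\{k\notin J_1(v)\}\le\sqrt d/j$ for $k\in I_j$. This event depends only on $\chi_{k-d+1},\dots,\chi_k$. Applying \eqref{conc} to the filtration of the $\chi_i$, with $D=d$ and $\mu=1$, gives (iii).

\emph{Conclusion.} We have $\|P_\theta(\psi)-P_{\theta^\circ}(\psi)\|\le K/n$ for $\|\psi\|\le M$. If $\alpha=\theta^\circ$, then \eqref{hprop} gives $|h_k^TP_\theta(\psi_k^{L_k})|\le K/(n\delta)$. By \eqref{st2}, $Z(\theta^\circ,\beta,t)\le2/j$ for all $\beta$ and $t$ once $j$ is large. This proves (i).

For a survivor $\alpha$, take $\beta=\theta^\circ$ and $t=\tau$. Now $|h_k^TP_\theta(\psi_k^{L_k})-1|\le K/(n\delta)$ and $Z(\alpha,\beta,t)\le2/j$. Combining \eqref{st2}, the bound on non-isolated probes, and \eqref{st3}, we obtain
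\[
\frac1n\sum_{k\in J_\tau(v)}m_kg_k\le\frac Kj .
\]
The terms in \eqref{st4} are nonnegative, so that sum may be restricted to $J_\tau(v)$. Adding the two inequalities gives \eqref{key}.
\end{proof}

\begin{lemma}\label{lem:shrink}
Let $\rho<\lrho$ and $B\ge0$. There are $\eta>0$ and $j_1$, independent of $\theta$ and of the attack, with the following property. Suppose that $j\ge j_1$, $\cE_j$ holds, $N_{n_j}\le\rho n_j+B$, and $\|\vartheta_j-\theta\|_*\le\eta$. If epoch $j$ is dense, then
\[
\diam_*S_j\le j^2n_j^{-1/6}.
\]
If $\rho<\rho_\tau(\theta_0)$, then $\eta$ and $j_1$ can be chosen so that, in addition, $\diam_*S_j\le j^2n_j^{-1/4}$ whenever epoch $j$ is sparse and $\|\theta-\theta_0\|_*\le\eta$.
\end{lemma}

\begin{proof}
Put $4\epsilon=\lrho-\rho$ for the first assertion, and $4\epsilon=\rho_\tau(\theta_0)-\rho$ for the second. Let $\alpha$ be a survivor and $v=\alpha-\theta^\circ$. For small $\eta$ and large $j$, \eqref{key} and $|I_j|\ge n(1-K/j)$ give
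\begin{equation}\label{gap}
\sum_{k\in J_\tau(v)}m_k\le(\rho+\epsilon)n,\qquad \sum_{k\in I_j}m_k\ge(\rho+3\epsilon)n .
\end{equation}
So at least $\epsilon n$ steps of $I_j$ lie outside $J_\tau(v)$, and hence outside $J_1(v)$. In a dense epoch, Lemma~\ref{lem:key}(iii) forces $\|v\|<j\delta/b=jn^{-1/6}$. Thus $\diam_*S_j\le Kjn^{-1/6}$, which gives the first assertion.

In a sparse epoch, $\psi_k^0=\varphi_k^{\vartheta_j}$. At any $k\in I_j\setminus J_\tau(v)$,
\begin{equation}\label{outside}
|v_1|+|v^T\varphi_k^{\vartheta_j}|<\delta,\qquad |v^T\varphi_k^{\vartheta_j}+v_{l+1}/j|<\delta\quad(1\le l<\tau).
\end{equation}
Hence $|v_i|\le2j\delta$ for $i\le\tau$. Write $v=v'+v''$ with $\|v'\|\le Kj\delta$ and $v''\in V_\tau$.

Suppose that $\|v''\|_*>0$. By \eqref{rhotau}, there is $\kappa>0$, independent of $v''$, such that for large $j$ the sum of $m_k$ over the steps $k\in I_j$ with $|v''^T\varphi_k^{\theta_0}|\ge2\kappa\|v''\|_*$ is at least $(\rho+2\epsilon)n$. By \eqref{gap}, one of these steps lies outside $J_\tau(v)$. Since $\|\vartheta_j-\theta_0\|_*\le2\eta$, \eqref{semi2} and \eqref{outside} give at that step, for small $\eta$,
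\[
\kappa\|v''\|_*\le|v''^T\varphi_k^{\vartheta_j}|\le\delta+M\|v'\| .
\]
In all cases $\|v\|_*\le Kj\delta=Kjn^{-1/4}$. This gives the second assertion.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
The inputs are bounded by \eqref{input}. In case (a), put $\gamma=2/3$. In case (b), put $\gamma=1/2$ and $\cN=\{\theta\in\Theta:\|\theta-\theta_0\|_*\le\eta\}$. Call epoch $i$ \emph{tuned} if $\|\vartheta_i-\theta\|_*\le\eta$, and \emph{narrow} if $\diam_*S_i\le i^2n_i^{-1/6}$.

Choose $\eta'>0$ so that $\|v\|\le2\eta'$ implies $\|v\|_*\le\eta$. Finitely many of the points $a_0,a_1,\dots$ form an $\eta'$-net of $\Theta$, and each of them recurs periodically in $\{\xi_j\}$. So there is $D_0$, independent of $\theta$, such that any $D_0$ consecutive indices contain a pair $i,i+1$ with $\xi_i=\xi_{i+1}$ and $\|\xi_i-\theta\|\le\eta'$.

Let $j$ be large, and suppose that the events $\cE_{j-D_0-6},\dots,\cE_j$ all hold. Then $\theta$ belongs to all the corresponding sets $S$. Take a pair $i,i+1$ as above in $[j-D_0-4,\,j-5]$. Step 1 of the algorithm gives $\|\vartheta_i-\theta\|\le2\|\xi_i-\theta\|$, and likewise for $i+1$. So both epochs are tuned.

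At least one of two consecutive tuned epochs is narrow. If the first is dense, this follows from Lemma~\ref{lem:shrink}. If the first is sparse and not narrow, then the second is dense, and the same lemma applies. The next nominal parameter lies in the narrow set together with $\theta$, so the next epoch is also tuned. By induction, all epochs from $i$ to $j$ are tuned, and
\[
\|\vartheta_j-\theta\|_*\le j^2n_{j-2}^{-1/6}.
\]
In case (b), one of the epochs $i,i+1$ is sparse. By Lemma~\ref{lem:shrink} and Step 4 of the algorithm, every tuned sparse epoch is followed by a sparse one. So epochs $j-1$ and $j$ are sparse, and
\[
\|\vartheta_j-\theta\|_*\le j^2n_{j-1}^{-1/4}.
\]
In both cases, \eqref{esplit} and Lemma~\ref{lem:key}(i) give
\begin{equation}\label{epochregret}
\sum_{n_{j-1}<k\le n_j}e_k^2\le K\big(1+n_j\|\vartheta_j-\theta\|_*^2+n_jb^2+n_jr\big)\le Kj^5n_j^\gamma .
\end{equation}

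The left side is always at most $Kn_j$. The event that one of the required $\cE_i$ fails therefore contributes at most $Kn_je^{-j^2/K}$ to its expectation, and this is summable in $j$. If time $n$ lies in epoch $j$, then $n_j\le jn$ and $j\le K\log n$. Summing \eqref{epochregret} over the epochs up to $j$ gives
\[
\E R_n\le Kj^5n_j^\gamma\le Kn^\gamma\log^6n .
\]

For the almost sure statements, all but finitely many $\cE_j$ occur, by the Borel--Cantelli lemma. On the event in question, choose $\rho$ strictly between $\limsup_nN_n/n$ and the critical budget, and take $\theta_0=\theta$. Then $N_{n_j}\le\rho n_j$ for all large $j$. The argument leading to \eqref{epochregret} is pathwise, so that bound holds for all large $j$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\theta=\theta_0$. In this appendix, $e_k=\varphi_k^T\theta-y^*_{k+1}$ and $Q_m=\sum_{k\le m}e_k^2$ are always computed with this $\theta$, whichever plant is true. They are thus functions of the inputs. We treat both cases together, with the following choices.
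\begin{itemize}
\item[(a)] $\gamma=1/2$, $v=\theta$, $\rho_v=0$ and $\omega_k=1$.
\item[(b)] $\gamma=2/3$, $v$ is a minimizer in \eqref{rhoper}, $\rho_v=\rho_\tau(\theta)$ and $\omega_k=k^{-1/6}$. Such a $v$ exists because $\rho_\tau(\theta)<\rho^*$.
\end{itemize}
Put $\zeta_k=v^T\varphi_k$ and $\zeta_k^*=v^T\varphi_k^\theta$. Suppose that a controller has $\mathcal R_m(\cN)\le Km^{\gamma'}$ for all $m$, where $\gamma'<\gamma$. Fix $\gamma''$ with $\max\{\gamma',1/3\}<\gamma''<\gamma$.

\emph{Step 1: Nearby plants need different inputs.} We have $\theta(z)(u_k-u_k^\theta)=e_k$ for $k\ge1$, and $\theta(z)^{-1}$ is stable. Hence
\begin{equation}\label{zeta}
\sum_{k\le m}(\zeta_k-\zeta_k^*)^2\le K(Q_m+1).
\end{equation}
In both cases $\sum_{k\le n}(\zeta_k^*)^2\ge n/K$ for infinitely many $n$. For these $n$ and for $0\le\lambda\le1$, the regret of the plant $\theta+\lambda v$ satisfies
\begin{equation}\label{separate}
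\sum_{k\le n}(e_k+\lambda\zeta_k)^2\ge\frac{\lambda^2n}K-K(Q_n+1).
\end{equation}

\emph{Step 2: The attacks.} For $|x|\le1$, put $\pi=F(C-y^*_{k+1})$ and $\pi_x=F(C-y^*_{k+1}-x)$. Define the \emph{$x$-correction} of a bit as follows. If $\pi_x\ge\pi$, turn a one into a zero with probability $1-\pi/\pi_x$. Otherwise, turn a zero into a one with probability $1-(1-\pi)/(1-\pi_x)$. These probabilities are at most $K|x|$.

The correction acts on the probability of a one by an affine map $A_x$, with $A_x(\pi_x)=\pi$ and slope within $K|x|$ of $1$. For every real $e$,
\begin{equation}\label{corr}
\big|A_x\big(F(C-y^*_{k+1}-x-e)\big)-F(C-y^*_{k+1}-e)\big|\le K|x||e| .
\end{equation}
Indeed, the difference vanishes at $e=0$. Its derivative in $e$ is at most $K|x|$ in absolute value, because $f$ is bounded and Lipschitz.

Let $\rho_0=\min\{1,\rho-\rho_v\}/4$, and let $k_0$ be an integer chosen below. For the plant $\theta+\lambda v$ with small $\lambda\ge0$, the attack is idle for $k\le k_0$ and then acts as follows.
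\begin{itemize}
\item[(a)] It applies the $\lambda y^*_{k+1}$-correction, and then flips the result with probability $\rho_0$.
\item[(b)] It erases step $k$ if $\zeta_k^*\ne0$ or $|\zeta_k|>\omega_k$. Otherwise it applies the $\lambda\zeta_k$-correction, and then flips the result with probability $\rho_0$.
\end{itemize}
The first attack uses no inputs. The second has delay $\tau$, because $v\in V_\tau$. Let $\PP_\lambda$ be the law of the closed loop.

Given the controller's seed and the earlier received bits, $s_{k+1}$ is Bernoulli with a parameter $p_k^\lambda$ that is a function of the inputs. At an erased step this parameter does not depend on $\lambda$. At the other steps $k>k_0$,
\begin{equation}\label{pdiff}
p_k^\lambda\in[\rho_0,1-\rho_0],\qquad |p_k^\lambda-p_k^0|\le K\lambda\omega_k|e_k| .
\end{equation}
In case (b), this is \eqref{corr} with $x=\lambda\zeta_k$. In case (a), it follows from \eqref{corr}, the identity $\lambda\zeta_k=\lambda y^*_{k+1}+\lambda e_k$, and the boundedness of $f$.

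The \emph{truncated} attack suppresses every flip that would violate $N_m\le\rho m$. It belongs to $\cA(\tau,\rho,0)\subset\cA(\tau,\rho,B)$.

\emph{Step 3: Truncation is unlikely.} Under $\PP_\lambda$, the conditional probability of a flip at step $k>k_0$ is at most
\[
\begin{cases}
m_k+\bar f|e_k+\lambda\zeta_k|,&\text{at an erased step with }\zeta_k^*\ne0,\\
k^{1/3}(\zeta_k-\zeta_k^*)^2,&\text{at an erased step with }\zeta_k^*=0,\\
\rho_0+K\lambda,&\text{at any other step}.
\end{cases}
\]
The second bound holds because that quantity exceeds $1$ at such a step. Suppose that $Q_m\le m^{\gamma''}$. Since $\gamma''<2/3$, \eqref{zeta} and the Cauchy--Schwarz inequality bound the sum of these probabilities over $k\le m$ by $(\rho_v+\rho_0+K\lambda+o(1))m$. The $o(1)$ term is deterministic and does not depend on $k_0$ or $\lambda$.

Let $H$ be the event that, for every $m\ge k_0$, $N_m$ exceeds the sum of the conditional flip probabilities by at most $\rho_0m$. For large $k_0$, Azuma's inequality gives $\PP_\lambda(H)\ge0.95$, uniformly in $\lambda$. For large $k_0$, small $\lambda$ and every $m\ge k_0$,
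\begin{equation}\label{budgetok}
H\ \text{ and }\ Q_m\le m^{\gamma''}\quad\Longrightarrow\quad N_m\le\rho m .
\end{equation}

Put $\Omega_n=\{Q_m\le m^{\gamma''}\text{ for }k_0\le m\le n\}$ and $\Omega_\infty=\bigcap_n\Omega_n$. For $\lambda=0$, the assumed regret bound applies to the truncated attack, uniformly in $k_0$. By Markov's inequality at dyadic times, that run satisfies $\Omega_\infty$ with probability at least $0.95$ if $k_0$ is large. Fix such a $k_0$.

Couple the truncated and untruncated runs through the same seeds and noise. They have the same inputs up to and including the first $m$ at which the untruncated run has $N_m>\rho m$. If the truncated run satisfies $\Omega_\infty$ and the untruncated run satisfies $H$, then \eqref{budgetok} shows that there is no such $m$. The two runs then coincide. Hence
\begin{equation}\label{omega0}
\PP_0(\Omega_\infty)\ge0.9 .
\end{equation}

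\emph{Step 4: The plants cannot be distinguished.} Take $\lambda=n^{(\gamma-1)/2}$, and let $n\to\infty$ along the values allowed in \eqref{separate}. Define an auxiliary law $\PP'$ for the controller's seed and the received bits. It uses the parameter $p_k^\lambda$ when $k>k_0$ and $\Omega_k$ holds, and $p_k^0$ otherwise. This is well defined, because $\Omega_k$ is determined before $s_{k+1}$ is drawn.

The controller and $k_0$ are fixed. By dominated convergence over the seed, the laws of the first $k_0$ steps under $\PP_\lambda$ and $\PP_0$ converge to each other in total variation. On $\Omega_n$, the laws $\PP_\lambda$ and $\PP'$ use the same parameters at all steps in $(k_0,n]$. Therefore $\PP_\lambda(\Omega_n)-\PP'(\Omega_n)\to0$.

By the chain rule and \eqref{pdiff}, the Kullback--Leibler divergence of $\PP_0$ relative to $\PP'$, up to time $n$, is at most
\[
K\lambda^2\,\E_0\sum_{k_0<k\le n}\omega_k^2e_k^2\,I[\Omega_k].
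\]
In case (a), the sum is at most $n^{\gamma''}$, and $\lambda^2=n^{-1/2}$. In case (b), summing over dyadic blocks bounds it by $Kn^{\gamma''-1/3}$, and $\lambda^2=n^{-1/3}$. In both cases the divergence is $O(n^{\gamma''-\gamma})$, which tends to zero. Pinsker's inequality and \eqref{omega0} give $\PP_\lambda(\Omega_n)\ge0.8$ for large $n$. Consequently $\PP_\lambda(\Omega_n\cap H)\ge0.75$.

On $\Omega_n\cap H$, no flip is suppressed up to time $n$, by \eqref{budgetok}. Also $\theta+\lambda v\in\cN$ for large $n$, and $\lambda^2n=n^\gamma$. Applying \eqref{separate} to this plant under the truncated attack gives
\[
\mathcal R_n(\cN)\ge0.75\Big(\frac{n^\gamma}K-K(n^{\gamma''}+1)\Big)
\]
for infinitely many $n$. This contradicts $\mathcal R_n(\cN)=O(n^{\gamma'})$. \hfill$\square$

\end{document}
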